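# Poisoning the Last Iterate Advantage: How Many Malicious Records It Takes to Expose Small-Batch DP-SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Steinke et al. (2025) estimate the privacy of the final DP-SGD model by treating all losses as linear. They also show that a large, entirely malicious dataset defeats this heuristic. We determine how many malicious records are needed. We allow $m$ records with arbitrary losses and require the rest of the update to be non-expansive, as it is for linear losses. We work in the small-batch, low-noise regime: for sampling rate $q$ and noise multiplier $\sigma$, the ratio $N=\sigma^2/q$ is large and $\sigma^2\log N$ is small.

The threshold is $m=\Theta(N)$, which is $\Theta(\sigma^2)$ poisoned records per batch. Below it, for runs of at least one epoch, the heuristic bounds the membership advantage up to a constant factor. Above it, an attack in $O(\log^2N)$ dimensions with no regularizer drives the advantage to 1 while the heuristic reports a small constant. For a constant number of epochs and $m\sim\lambda N\log N$, we find the exact limit of the worst-case $\delta$ at every fixed $\varepsilon$. It moves continuously from the heuristic's value to the composition bound as $\lambda$ goes from $0$ to $\infty$.

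## 1 Introduction

Differential privacy (Dwork et al., 2006) limits what an output can reveal about one record. Models are usually trained with this guarantee by DP-SGD (Abadi et al., 2016). Its standard analysis charges for every iterate, although typically only the last is published.

Steinke et al. (2025) propose estimating the leakage of the last iterate by its exact value for linear losses. With small batches and little noise, this estimate is far below the standard bound. It exceeded all of their audits of realistic training. They refute it in general with a *malicious dataset attack*, in which every record other than the target, or *canary*, is a "repeater" that protects the canary's trace from later noise.

An adversary who controls the whole dataset is hard to imagine. One who contributes a few records is not. This leads to our question.

> If all but $m$ records behave as the heuristic assumes, how large must $m$ be before the last iterate loses its advantage?

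### 1.1 Background & Related Work

**Upper bounds.** The formula for linear losses appears in Choquette-Choo et al. (2024). Amplification by iteration (Feldman et al., 2018; Altschuler & Talwar, 2022; Bok et al., 2024) requires non-expansive updates, so one arbitrary record can void its hypothesis. Non-convex analyses use a bounded domain or weight decay (Asoodeh & Diaz, 2023), or curvature bounds on every loss (Kong & Ribero, 2024).

**Lower bounds.** The repeaters of Steinke et al. cancel the noise in $T$ dimensions, where $T$ is the number of steps. Doing so without being clipped takes about $\sigma\sqrt T$ repeaters in every batch. Annamalai (2024) matches the standard bound in one dimension by spreading a large update over a large malicious batch.

Cebere et al. (2025) audit an adversarial loss landscape with known batches. Their audit is tight when the batch is large relative to the noise variance, and suggests amplification otherwise. This is the closest precedent for our threshold. Tramèr et al. (2022) show empirically that poisoning increases leakage about other records, and Modi et al. (2026) review recent audits. We know of no earlier matching bounds on the number of poisoned records.

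**Techniques.** Our upper bounds use coupling by change of measure (Arnaudon et al., 2006), in a form close to that of Bok et al., and the second moment method for Gaussian mixtures (Ingster & Suslina, 2003). Our first attack stores bits by rounding to a lattice, as in quantization watermarking (Chen & Wornell, 2001). Our second uses smooth convex interpolation (Taylor et al., 2017; Azagra & Mudarra, 2017).

### 1.2 Our Contributions

Suppose $N=\sigma^2/q$ is large, $\sigma^2\log N$ is small, and the unpoisoned updates are non-expansive. Theorem 1 gives the number of epochs after which the worst-case membership advantage reaches $1/2$.

| Setting | Epochs, up to constant factors |
|---|---|
| Linear heuristic | $N$ |
| $m\le cN$ poisoned records | $N$ |
| $CN\le m\le N\log N$ | $N^{\Theta(N/m)}$ |
| $m\ge N\log N$ | $1$ |
| All iterates released | $1$ |

At a fixed heuristic privacy level, our attack uses fewer repeaters than that of Steinke et al. by a factor of order $1/q$. Our upper bound shows that only a constant factor remains to be saved. For a constant number of epochs, Theorem 2 gives the exact limiting leakage.

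**Implications:** In this regime, the heuristic can fail even though most batches contain no poisoned record. Conversely, an audit needs $\Omega(\sigma^2/q)$ records that violate non-expansiveness before it can exceed the heuristic advantage by a large factor.

## 2 Privacy Analysis with a Poisoning Budget

We rescale the model so that the learning rate is 1. DP-SGD then iterates
$$x_t=x_{t-1}-\sum_{i\in B_t}\mathsf{clip}(\nabla\ell_i(x_{t-1}))-\nabla r(x_{t-1})+\xi_t,\qquad \xi_t\sim\mathcal N(0,\sigma^2I),$$
and releases $x_T$. Here $\mathsf{clip}(g)=g/\max\{1,\|g\|\}$, the function $r$ is a regularizer, and $B_t$ contains each record independently with probability $q$.

An *instance* specifies the dimension, $x_0$, $r$, a dataset and a canary. Let $P$ and $Q$ be the laws of $x_T$ with and without the canary.

**Definition.** An instance is *$m$-poisoned* if, after setting aside at most $m$ *poisoned* records, the map
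$$x\mapsto x-\sum_{i\in B}\mathsf{clip}(\nabla\ell_i(x))-\nabla r(x)$$
is 1-Lipschitz for every set $B$ of the remaining, *honest* records. The canary and the poisoned records have arbitrary differentiable losses.

The condition holds if $r$ and the honest losses are linear. It also holds if they are convex, their smoothness constants sum to at most 2, and the honest losses are 1-Lipschitz.

With $H_{e^\varepsilon}(P,Q)=\sup_S\,(P(S)-e^\varepsilon Q(S))$, define
$$\delta_m(\varepsilon)=\sup_{m\text{-poisoned instances}}\max\{H_{e^\varepsilon}(P,Q),H_{e^\varepsilon}(Q,P)\}.$$
Thus $\delta_m(0)$ is the largest total variation distance, or *membership advantage*, and $\delta_m(\varepsilon)\le\delta_m(0)$ for $\varepsilon\ge0$. Throughout,
$$N=\sigma^2/q,\qquad L=\log N,\qquad E=qT,\qquad b=qm.$$
So $E$ is the number of epochs and $b$ is the expected number of poisoned records per batch.

**Theorem 1 (Poisoning threshold).** There are absolute constants $c,C,N_0>0$ such that the following hold whenever $N\ge N_0$ and $\sigma^2\log N\le c$.

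(a) For every $m\ge0$,
$$\delta_m(0)\le C\sqrt{(E+1)\,N^{-\min\{1,\,cN/m\}}}.$$
If $m\le cN$, the condition on $\sigma$ can be relaxed to $\sigma\le1$.

(b) If $m\ge N$ and $1\le E\le N$, then
$$\delta_m(\log N)\ge1-\exp\!\big(-cE\,N^{-CN/m}\big)-CN^{-1/3}.$$
The instance has dimension $O(\log^2N)$, a linear canary, no regularizer and no honest records.

For the exact result, let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a rate-one Poisson process, and put
$$p(\lambda)=\mathbb P\big[\Gamma_k\le\lambda k^2/2\text{ for all }k\ge1\big].$$
Since $\Gamma_k/k^2\to0$ almost surely, $\sup_k2\Gamma_k/k^2$ is finite, attained, and atomless. Hence $p$ is continuous, with $p(0)=0$ and $p(\infty)=1$.

**Theorem 2 (Exact limit).** Suppose $N\to\infty$, $\sigma^2\log N\to0$, $E\to E_0\in(0,\infty)$ and $m/(N\log N)\to\lambda\in[0,\infty]$. Then, for every $0\le\varepsilon=o(\log N)$,
$$\delta_m(\varepsilon)\longrightarrow1-e^{-E_0\,p(\lambda)}.$$
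The limit is achieved with a linear canary, no honest records, and a convex 2-smooth regularizer.

In words, each participation of the canary is exposed with probability $p(\lambda)$, and otherwise leaks nothing in the limit. Splitting by the first violated $k$ gives
$$1-p(\lambda)=e^{-\lambda/2}+\tfrac{\lambda}{2}e^{-2\lambda}+\tfrac{7\lambda^2}{8}e^{-9\lambda/2}+\cdots.$$

The proofs are in the appendices, and the idea behind them is a race. One participation separates two runs by distance 1. The next $k-1$ poisoned samples can widen this gap to about $k$. They take about $\Gamma_k/b$ steps to arrive, and the noise added meanwhile limits the log-likelihood ratio to about $k^2b/(2\sigma^2\Gamma_k)$.

The adversary does not know when the canary participated, and must rule out $N^{1+o(1)}$ false alarms. The trace therefore survives only if this ratio stays above $\log N$ for every $k$. That is the event defining $p(\lambda)$.

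### 2.1 Baselines

The heuristic compares $\mathsf{Binomial}(T,q)+\mathcal N(0,\sigma^2T)$ with $\mathcal N(0,\sigma^2T)$. Put $\mu=q\sqrt T/\sigma=\sqrt{E/N}$. By convexity, its advantage is at most $\mu/\sqrt{2\pi}$, even after maximizing over shorter runs. For $E\ge1$, a sign test shows that the advantage is $\Omega(\min\{1,\mu\})$. By Chebyshev's inequality, it exceeds $1/2$ once $E/N$ is a large constant.

Now fix $\mu\in(0,1]$ and let $N\to\infty$. Theorem 1 gives advantage $O(\mu)$ for $m\le cN$, and $\delta_m(\log N)\to1$ for $m\ge2CN$.

The standard analysis reveals each noisy step. Thresholding at $1/2$ then finds all participations, except with probability $Te^{-1/(8\sigma^2)}$. In our regime its advantage is therefore essentially $1-(1-q)^T\approx1-e^{-E}$.

These facts, Theorem 1, and the trivial bound $\delta_m(0)\le1-(1-q)^T\le E$ give the table in Section 1.2.

## 3 Counterexamples

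The poisoned losses below are smooth outside a closed null set that avoids $x_0$. Every later iterate has a density. Multiplying each loss by a smooth cutoff near that set therefore changes $P$ and $Q$ by arbitrarily little in total variation. We ignore the singular set from now on.

### 3.1 A Relay of Repeaters

Our repeaters are too few to cancel the noise, so they outrun it. They copy a single bit onto coarser and coarser lattices. Writing at scale $2^i$ takes $2^i$ gradient steps, but what is written survives for time proportional to $4^i$. Only the first stages require luck.

Set
$$D=\lceil5L\rceil,\quad n=D+1,\quad\rho=\tfrac1{100},\quad\tau=\Big\lfloor\frac{\rho^2}{18\sigma^2n}\Big\rfloor,\quad R=\frac1{q\tau}.$$
Let $I$ be the least integer with $4^I\tau\ge T$. The model consists of blocks $x^{(0)},\dots,x^{(I)}\in\mathbb R^n$, all starting at zero. With $v=(1,0,\dots,0)$, define
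$$G=\tfrac23\mathbb Z\times D^{-1/2}\mathbb Z^D,\qquad Z_i=2^i(v+G).$$
Every point is within $\sqrt{1/9+1/4}<1$ of $G$. We say that *flag $i$ is raised* if $\operatorname{dist}(x^{(i)},Z_i)\le2^i\rho$.

Let $k$ be the least positive integer with $100R\,2^{-k}\le m$. The records are as follows.

- The canary has loss $-\langle v,x^{(0)}\rangle$.
- Group $0$ has $m_0=\lceil R\,2^{-k}/4\rceil$ records with loss $\frac12\operatorname{dist}(x^{(0)},G)^2$.
- For $1\le i\le I$, group $i$ has $m_i=\lceil16R\,2^{-k-|i-k|}\rceil$ records with loss $\mathbf 1[\text{flag }i-1\text{ raised}]\cdot\frac12\operatorname{dist}(x^{(i)},Z_i)^2$.

The attacker reports "member" if some flag is raised at time $T$. Appendix B shows that this proves Theorem 1(b).

### 3.2 An Asymptotically Optimal Attack

The relay loses constant factors because it writes over old noise. A convex regularizer can supply clean coordinates instead. We describe the attack with losses that depend on the step number. Appendix D removes this dependence.

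Fix a small $\alpha>0$ and set
$$h=\lceil1/(bL)\rceil,\qquad M=\lceil N^{3/4}/\sigma^2\rceil,\qquad\psi(s)=\sigma\sqrt{2L(h+2+s)}.$$
The model has an *inbox* $y_0$ and *cells* $y_1,\dots,y_{\lceil T/h\rceil}$, all starting at zero. The canary has loss $-y_0$.

The regularizer zeroes cell $j$ in every step up to $jh$, swaps it with the inbox in step $jh+1$, and then leaves it alone. Its action in step $t$ is thus $y\mapsto A_ty$ for a symmetric matrix $A_t$ of norm at most 1.

At time $jh+1+s$ with $s\ge0$, cell $j$ has *age* $s$. It is *hot* if its value exceeds $(1+\alpha)^2\psi(s)$. Every poisoned record has loss $-y_j$, where $j$ is the first hot cell of age less than $M$. If there is no such cell, the loss is zero.

The attacker reports "member" if some cell is hot at time $T$.

## 4 Discussion & Implications

The threshold can be written as $N=E/\mu^2$. At a fixed number of epochs and a fixed heuristic privacy level, it does not grow with the size of the dataset. Steinke et al. suggest that large batches may be unnecessary when only the last iterate is released. Our results quantify the trust in the data that this suggestion requires.

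Several limits apply.

- The poisoned losses are crafted. We do not show that they arise from inputs to a standard network.
- The constants in Theorem 1 are too large for numerical accounting.
- Theorem 1(a) controls the membership advantage. It does not validate the heuristic's $\varepsilon$ at very small $\delta$.
- The attack in Theorem 2 uses a nonlinear regularizer. We do not know the exact limit when the regularizer and honest losses are all linear.

## 5 Conclusion

With small batches, low noise and otherwise non-expansive updates, the last iterate advantage withstands order $\sigma^2/q$ poisoned records and no more. In the setting of Theorem 2, it disappears entirely exactly when $m$ grows faster than $(\sigma^2/q)\log(\sigma^2/q)$. It remains open whether the first threshold has a sharp constant.

## A Proof of Theorem 1(a)

In both upper bounds, we add records with zero loss so that exactly $m$ are poisoned. In all proofs, we continue the sampling past step $T$ when convenient.

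### A.1 One run pursues another

Let $\Phi_t,\Psi_t$ be fixed measurable maps and let $a>0$. From a common starting point, define
$$X_t=\Phi_t(X_{t-1})+\xi_t,\qquad Y_t=\Psi_t(Y_{t-1})+\omega_t,\qquad\omega_t=\xi_t+u_t.$$
Here $u_t$ is $\Phi_t(X_{t-1})-\Psi_t(Y_{t-1})$ clipped to norm $a$. Let $\nu$ be the law of the noise sequence $\xi$.

**Lemma 3.**

1. $\|X_t-Y_t\|=(\|\Phi_t(X_{t-1})-\Psi_t(Y_{t-1})\|-a)_+$.
2. Each $u_t$ is a function of $\omega_{<t}$, and the density of $\omega$ with respect to $\nu$ is
$$\Lambda=\exp\Big(\sum_t\frac{2\langle u_t,\omega_t\rangle-\|u_t\|^2}{2\sigma^2}\Big).$$
3. If two such densities satisfy $\|u_t\|\|u'_t\|\le c_t$ for constants $c_t$, then $\mathbb E_\nu[\Lambda\Lambda']\le\exp(\sum_tc_t/\sigma^2)$.

*Proof.* Part 1 is immediate. By induction, $\omega_{<t}$ determines $\xi_{<t}$ and hence $u_t$. So $\omega_t$ has conditional law $\mathcal N(u_t,\sigma^2I)$, which gives part 2. Under $\nu$, the $t$-th factor of $\Lambda\Lambda'$ has conditional mean $\exp(\langle u_t,u'_t\rangle/\sigma^2)$. Integrating from the last step backward gives part 3. ∎

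### A.2 Many participations

Condition on the batches of all records except the canary. Let $K_t$ be the number of poisoned samples in step $t$, and define
$$s_t=\min\{s\ge1:\ 1+2(K_{t+1}+\dots+K_{t+s-1})\le as\},\qquad I_t=\{t,\dots,t+s_t-1\}.$$
Fix a cap $\bar s\in(0,\infty]$. Let $A\subseteq[T]$ be the set of steps in which the canary participates. Call $A$ *regular* if the intervals $I_t$, $t\in A$, are disjoint, lie in $[T]$, and have length at most $\bar s$. The probability $\theta$ that $A$ is irregular satisfies
$$\theta\le\sum_{t\le T}\big(q^2s_t+q\mathbf 1[s_t>T+1-t]+q\mathbf 1[s_t>\bar s]\big).$$

For regular $A$, apply Lemma 3 with $\Phi_t$ and $\Psi_t$ the updates with and without the canary. A participation opens a gap of at most 1. A later step $j$ widens it by at most $2K_j$, because the honest map is 1-Lipschitz. Each step then shrinks the gap by $a$ or closes it.

By the definition of $s_t$, the gap is closed by the end of $I_t$. It stays closed until the next participation. Hence $X_T=Y_T$, and $u_t=0$ outside $U(A)=\bigcup_{t\in A}I_t$.

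The map $\omega\mapsto Y_T$ does not depend on $A$, and it sends $\nu$ to the conditional law without the canary. Put $\bar\Lambda=\mathbb E_A[\mathbf 1_{A\text{ regular}}\Lambda_A]$, so that $\mathbb E_\nu\bar\Lambda=1-\theta$. The conditional total variation distance is at most
$$\theta+\|\bar\Lambda-1\|_{L^2(\nu)}=\theta+\sqrt{\mathbb E_\nu\bar\Lambda^2-1+2\theta}.\tag{1}$$

Let $A'$ be an independent copy of $A$, and put $\kappa=a^2/\sigma^2$. If two intervals meet, one contains the start of the other. Therefore
$$|U(A)\cap U(A')|\le W(A,A')+W(A',A),\qquad W(A,A')=\sum_{t\in A}s_t\mathbf 1[A'\cap I_t\ne\emptyset].$$
Given a regular $A$, these indicators are independent with means at most $qs_t$. Lemma 3(3) and Cauchy–Schwarz give
$$\mathbb E_\nu\bar\Lambda^2\le\mathbb E\big[\mathbf 1_{A\text{ regular}}e^{2\kappa W(A,A')}\big]\le\mathbb E\prod_{t\in A}\big(1+qs_te^{2\kappa s_t}\mathbf 1[s_t\le\bar s]\big)\le e^V,$$
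where $V=q^2\sum_{t\le T}s_te^{2\kappa s_t}\mathbf 1[s_t\le\bar s]$.

So the conditional distance is at most $3\sqrt{V+\theta}$. This follows from (1) if $V+\theta\le1$, and is trivial otherwise. Now average over the batches with Jensen's inequality. Writing $s$ for a variable distributed as $s_t$,
$$\tfrac19\,\mathrm{TV}(P,Q)^2\le qE\cdot\mathbb E\big[se^{2\kappa s}\mathbf 1[s\le\bar s]\big]+q(E+1)\,\mathbb E[s]+E\cdot\mathbb P[s>\bar s].\tag{2}$$

### A.3 Choosing the speed

For integers $j\ge0$ and any $z>0$, a Chernoff bound gives
$$\mathbb P[s>j]\le\exp\big(z+bj(e^{2z}-1)-zaj\big).$$
Let $\beta=m/N=b/\sigma^2$ and take $c\le e^{-8}/2$.

*Case $\beta\le e^{-8}$.* Take $a=\sigma^2$, $z=4$ and $\bar s=\infty$, so $\kappa=\sigma^2$. Using only $\sigma\le1$, we get $\mathbb P[\sigma^2s>y]\le e^{7-3y}$ for all real $y\ge0$. Thus $\mathbb E[se^{2\kappa s}]=O(1/\sigma^2)$, and (2) is $O((E+1)/N)$.

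*Case $e^{-8}<\beta\le L$.* Here $b\le\sigma^2L\le1$. Take $a=8b$, $z=1/2$ and $\bar s=L/(4\kappa)$. Then $\mathbb P[s>y]\le e^{5/2-2by}$, so $\mathbb E[s]=O(1/b)=O(1/\sigma^2)$. Also $e^{2\kappa\bar s}=\sqrt N$ and $b\bar s=L/(256\beta)$. Hence (2) is
$$O\big((E+1)(N^{-1/2}+N^{-1/(128\beta)})\big)=O\big((E+1)N^{-c/\beta}\big).$$

*Case $\beta>L$.* Now $N^{-c/\beta}\ge e^{-c}$, and the claim is trivial. ∎

## B Proof of Theorem 1(b)

We use the instance of Section 3.1. Take $c$ small enough that $\tau\ge100$, and take $N_0$ large. Then
$$N\le R=\Theta(NL),\qquad R\le4^I\le4NR,\qquad2^k\le2+200R/m=O(1+LN/m)=O(L).$$
In particular, the dimension is $O(L^2)$.

Each number rounded up in the definition of the $m_i$ is at least 1, so rounding at most doubles it. Hence $\sum_im_i\le(\frac12+96)R\,2^{-k}\le m$. Moreover,
$$2^{-k}/4\le qm_0\tau\le1/4,\qquad qm_i\le32\cdot2^{-i}/\tau\quad(i\ge1).\tag{3}$$
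Let $S$ be the set of models in which some flag is raised.

### B.1 Two Gaussian estimates

**Lemma 4.** For every $w\ge0$, a vector $g\sim\mathcal N(0,wI_n)$ satisfies $\mathbb P[\operatorname{dist}(g,v+G)\le2\rho]\le e^{-D}$.

*Proof.* The event forces $|g_1|\ge1/3-2\rho>1/4$. If $w\le1/(32D)$, this has probability at most $e^{-D}$.

Otherwise, consider the other $D$ coordinates of $\sqrt D\,g$, reduced modulo 1. A unimodal density $f$ satisfies $\sum_{j\in\mathbb Z}f(x+j)\le1+\max f$. So each reduced coordinate has density at most $1+\sqrt{32/(2\pi)}<4$. The event places these coordinates in a ball of radius $\sqrt D/50$, whose volume is at most $(\sqrt{2\pi e}/50)^D$. Finally, $4\sqrt{2\pi e}/50<1/e$. ∎

**Lemma 5.** Let $C_0,\dots,C_s\subseteq\mathbb R^n$ be fixed nonempty closed sets, and let $z_0\in C_0$. Suppose $z_t=y_t+\xi_t$, where $y_t$ is determined by the past and $\operatorname{dist}(y_t,C_t)\le\operatorname{dist}(z_{t-1},C_{t-1})$. Then
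$$\mathbb P\big[\max_{t\le s}\operatorname{dist}(z_t,C_t)^2>6\sigma^2sn\big]\le e^{-n}.$$

*Proof.* For $j>1$ and $w\in\mathbb R^n$,
$$\mathbb E\exp\frac{\|w+\xi_t\|^2}{2\sigma^2j}=\Big(\frac j{j-1}\Big)^{n/2}\exp\frac{\|w\|^2}{2\sigma^2(j-1)}.$$
Take $j=s+t$, and let $w$ be $y_t$ minus a nearest point of $C_t$. This shows that
$$(1+t/s)^{-n/2}\exp\frac{\operatorname{dist}(z_t,C_t)^2}{2\sigma^2(s+t)}$$
is a nonnegative supermartingale starting at 1. On the stated event it exceeds $2^{-n/2}e^{3n/2}\ge e^n$. Ville's inequality completes the proof. ∎

With every $C_t=\{0\}$, Lemma 5 bounds the partial sums of the noise.

### B.2 Without the canary

Groups $1,\dots,I$ do nothing until a flag is raised, so we may delete them when bounding the probability that this ever happens. Blocks $i\ge1$ are then Gaussian random walks.

Gradients of group 0 are never clipped. If $j$ of its records are sampled, block 0 moves by $x\mapsto(1-j)x+\xi_t$ modulo $G$. Given the batches, each $2^{-i}x_t^{(i)}$ is therefore congruent modulo $G$ to a centered isotropic Gaussian. Lemma 4 applies at each fixed time.

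Suppose flag $i$ is first raised at some time up to $T$, and consider the steps until the next multiple of $\tau$. By (3) and Lemma 5, with conditional probability at least $1/2$, group 0 is not sampled and the noise moves block $i$ by at most $\rho$. The block then lies within $2^i\cdot2\rho$ of $Z_i$ at that multiple of $\tau$. Since $T/\tau\le NR$,
$$Q(S)\le2(I+1)\lceil T/\tau\rceil e^{-D}\le N^{-2}.\tag{4}$$

### B.3 With the canary

Call a time $u$ a *trigger* if all of the following hold.

- There is exactly one group-0 sample in the steps $(u-2\tau,u-\tau]$.
- There is exactly one canary sample in $(u-\tau,u]$.
- There is no other sample of either kind in $(u-2\tau,u+\tau]$.

Put $u_0=u$, $u_i=u_{i-1}+4^{i-1}\tau$ and $J_i=(u_{i-1},u_i]$. A step is *single* for group $i$ if it samples exactly one record of that group. *Stage $i$ succeeds* if $J_i$ contains at least $2^i$ single steps, and no step of $J_i\cup J_{i+1}$ samples three or more records of group $i$. All these events depend only on the batches.

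**A successful relay is detected.** Fix batches for which some $u\le T$ is a trigger and stages $1,\dots,I$ succeed. We claim that, except with probability $(I+1)e^{-n}$, each flag $i$ is raised throughout $[u_i,u_{i+1}]$. Since $u_{I+1}\ge T$, this gives $x_T\in S$.

For $i=0$, the group-0 sample moves the block onto $G$, and the canary then adds $v$. At most $3\tau$ noise vectors accumulate by time $u_1$. Lemma 5 gives the claim, because $18\sigma^2\tau n\le\rho^2$.

For $i\ge1$, condition on trajectories of the lower blocks that satisfy the claim. They are independent of the noise in block $i$. Let $d$ be that block's distance from $Z_i$ before a gradient step. When flag $i-1$ is raised, one sample reduces the distance to $(d-1)_+$, and two samples leave it at most $|d-2\min\{d,1\}|\le d$. When the flag is not raised, the gradient is zero.

Let $\varrho_t$ be the positive part of $2^i$ minus the number of single steps of $J_i$ up to time $t$. Put $C_t=\{z:\operatorname{dist}(z,Z_i)\le\varrho_t\}$, so that $\operatorname{dist}(z,C_t)=(\operatorname{dist}(z,Z_i)-\varrho_t)_+$. At time $u_{i-1}$, this set is all of $\mathbb R^n$. By the preceding paragraph, Lemma 5 applies over $J_i\cup J_{i+1}$, with $s=5\cdot4^{i-1}\tau$. We have $6\sigma^2sn\le4^i\rho^2$, and $C_t=Z_i$ for $t\ge u_i$. This proves the claim.

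**A successful relay is likely.** For a fixed $u$, the stages involve disjoint groups. They are therefore independent of each other and of the triggers.

By (3), stage $i$ has a step with three or more samples with probability at most $5\cdot4^{i-1}\tau(qm_i)^3/6\le2^{-i}$. Conditioned on there being none, the steps remain independent. Each is single with probability at least
$$qm_i/2\ge\kappa_i\,2^{i+1}/|J_i|,\qquad\kappa_i=\min\{1,4^{i-k}\}.$$
A binomial variable with mean $2^{i+1}$ is at least $2^i$ except with probability $e^{-2^i/4}$. Thinning at rate $\kappa_i$ keeps its first $2^i$ successes with probability $\kappa_i^{2^i}$. Hence
$$\mathbb P[\text{stage }i\text{ succeeds}]\ge(1-2^{-i})(1-e^{-2^i/4})\,\kappa_i^{2^i}.\tag{5}$$
Since $\sum_{i<k}(k-i)2^i\le2^{k+1}$, the product of these bounds is $\Omega(16^{-2^k})$.

Let $i_1=\lceil\frac13\log_2N\rceil$, so that $k\le i_1\le I$. The run contains at least $E/2$ disjoint stretches of $\lfloor1/q\rfloor$ steps. The first half of a stretch contains $\Omega(R)$ disjoint windows of length $3\tau$. By (3), each window independently forms a trigger with probability $\Omega(2^{-k}/R)$. So one of them does with probability $\Omega(2^{-k})$, and we take the first.

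Its stages $1,\dots,i_1$ are decided within $O(N^{2/3}\tau)=o(1/q)$ steps, hence inside the stretch. Each stretch therefore independently yields a trigger passing these stages with probability
$$\Omega(2^{-k}16^{-2^k})\ge2c\,N^{-CN/m}.$$
Take the first such trigger. Its later stages involve groups not yet examined, and by (5) they fail with total probability $O(N^{-1/3})$. Thus
$$P(S)\ge1-\exp(-cEN^{-CN/m})-O(N^{-1/3}).$$
Subtracting $N\cdot Q(S)$ and using (4) completes the proof. ∎

## C Proof of Theorem 2: Upper Bound

It suffices to prove Theorem 2 for $0<\lambda<\infty$. The endpoints follow from monotonicity in $m$, continuity of $p$, and $\delta_m(0)\le1-(1-q)^T$. Note that $b=(\lambda+o(1))\sigma^2L\to0$.

Fix $\lambda'>\lambda$, an integer $k_0\ge1$, and $\alpha>0$ with $\lambda/\lambda'<1-3\alpha$. Put
$$n_k=\lceil\lambda'k^2/(2b)\rceil,\qquad p'=\mathbb P[\Gamma_k\le\lambda'k^2/2\text{ for all }k\le k_0]<1.$$

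**Lemma 6.** Run an $m$-poisoned instance for $s\ge n_{k_0}$ steps from any point. Let $P^1$ be the final law when the canary participates in step 1 only, and $Q^0$ the final law when it never does. Uniformly in the instance, the starting point, $s$ and the event $S$,
$$P^1(S)\le N^{1-\alpha}Q^0(S)+p'+o(1).$$

*Proof.* Let $K(j)$ count the poisoned samples in the first $j$ steps. Put $a_k=k/n_k$ and define the stopping time
$$\zeta_k=\min\{j\ge1:1+K(j)\le a_kj\}.$$
If $K(n_k)<k$, then $\zeta_k\le n_k$. By Poisson convergence, the probability that $\zeta_k>n_k$ for all $k\le k_0$ is at most $p'+o(1)$.

Fix $k\le k_0$ and $z\le n_k$. Condition on batches for the first $z$ steps such that $\zeta_k=z$. Apply Lemma 3 to these steps with speed $a_k$. Take $\Phi_t$ to be the true update, and take $\Psi_t$ to omit both the canary and the poisoned records. The gap after $j\le z$ steps is at most $(1+K(j)-a_kj)_+$, so $X_z=Y_z$.

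Under this coupling,
$$\log\Lambda=\sum_t\frac{\langle u_t,\xi_t\rangle}{\sigma^2}+\sum_t\frac{\|u_t\|^2}{2\sigma^2}.$$
For large $N$, the second sum is at most $k^2/(2\sigma^2n_k)\le(1-3\alpha)L$. The first is a martingale with variance at most $2L$. By Chebyshev's inequality, $\Lambda\le N^{1-2\alpha}$ with probability $1-o(1)$.

Let $f(x)$ be the probability that the canary-free algorithm, started at $x$, is in $S$ after $s-z$ steps. Then
$$\mathbb Ef(X_z)\le N^{1-2\alpha}\,\mathbb E_\nu f(Y_z)+o(1).$$
Averaged over the honest batches, $\mathbb E_\nu f(Y_z)$ is the canary-free probability of $S$ given that no poisoned record is sampled in the first $z$ steps. That condition has probability at least $(1-q)^{mn_k}=\Omega(1)$. So the average is $O(Q^0(S))$. Averaging over the poisoned batches and summing over $k\le k_0$ proves the lemma. ∎

Cut the run into blocks of $\lceil1/\sigma^2\rceil$ steps. There are $J=(E_0+o(1))N$ full blocks. Each contains a participation with probability $\pi=(1+o(1))/N$. The leftover steps contain one with probability $o(1)$, and are otherwise common post-processing.

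Let $\mathsf Q$ be the transition kernel of a block without the canary. Let $\mathsf P^*$ be the kernel given at least one participation. Under that condition, with probability $1-o(1)$ there is exactly one participation and at least $n_{k_0}$ steps remain in the block, since $n_{k_0}=o(1/\sigma^2)$. Lemma 6 gives
$$\mathsf P^*(x,S)\le N^{1-\alpha}\mathsf Q(x,S)+p''$$
for all $x$ and $S$, with $p''=p'+o(1)$.

The minimum of the measures $\mathsf P^*(x,\cdot)$ and $N^{1-\alpha}\mathsf Q(x,\cdot)$ thus has mass at least $1-p''$. So $\mathsf P^*=(1-p'')\mathsf U+p''\mathsf U'$ for probability kernels with $\mathsf U\le O(N^{1-\alpha})\mathsf Q$. The block kernel with the canary is
$$(1-\pi)\mathsf Q+\pi\mathsf P^*=(1-\pi p'')\widetilde{\mathsf P}+\pi p''\mathsf U',$$
where $\widetilde{\mathsf P}=(1-w)\mathsf Q+w\mathsf U$ for some $w\le\pi$. From every starting point,
$$\mathrm{KL}(\widetilde{\mathsf P}\,\|\,\mathsf Q)\le w^2\chi^2(\mathsf U\,\|\,\mathsf Q)=O(N^{-1-\alpha}).$$
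By the chain rule and Pinsker's inequality, $J$ blocks of $\widetilde{\mathsf P}$ and $J$ blocks of $\mathsf Q$ are at total variation distance $o(1)$. Hence
$$\delta_m(0)\le1-(1-\pi p'')^J+o(1)=1-e^{-E_0p'}+o(1).$$
Let $k_0\to\infty$ and then $\lambda'\downarrow\lambda$. ∎

## D Proof of Theorem 2: Lower Bound

Fix $0<\lambda'<\lambda$. Choose $\alpha>0$ such that $\gamma=(1+\alpha)(1+2\alpha)$ satisfies $\gamma^2\lambda'<\lambda$. We use the instance of Section 3.2, which has $O(NL^2)$ cells. Let $S$ be the event that some cell is hot at time $T$.

### D.1 Analysis of the attack

At age $s$, the value of cell $j$ is the sum of three terms:

- the number of participations in steps $((j-1)h,jh]$;
- the number of poisoned samples that have pushed it;
- a centered Gaussian random walk $W_j(s)$, independent of the batches, with variance at most $\sigma^2(h+2+s)$.

Split the range of $h+2+s$ into $O(L)$ intervals whose endpoints have ratio $(1+\alpha)^2$. The Gaussian maximal inequality on each interval gives, for fixed $\kappa>0$,
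$$\mathbb P\big[\exists s\le T:\ |W_j(s)|>\kappa(1+\alpha)\psi(s)\big]=O(LN^{-\kappa^2}).\tag{6}$$
Take $\kappa=1+\alpha$ and a union bound over the cells. A cell is pushed only when it is hot. So, except with probability $O(L^3N^{-2\alpha})$, no cell without a participation ever becomes hot. In particular, $Q(S)\le N^{-\alpha}$ for large $N$.

With the canary, the number of participations converges in law to $\mathsf{Poisson}(E_0)$. Since $qM\to0$, with probability $1-o(1)$ they are more than $3M$ steps from each other and from the end. Since $h\le M$, their cells then have age less than $M$ during disjoint periods. By (6) with $\kappa=\alpha$, these cells also satisfy $|W_j(s)|\le\alpha(1+\alpha)\psi(s)$ at all ages, with probability $1-o(1)$. Assume all these events.

For a given participation, let $K(s)$ count the poisoned samples in the $s$ steps after its cell's swap. Call the participation *lucky* if
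$$(1+K(s))^2\ge2bs/\lambda'\ \text{ for all }s\le M,\qquad\text{and}\qquad K(M)\ge bM/2.$$
Since $b(h+2)\to0$, for large $N$ and every $s\ge0$,
$$\gamma^2\psi(s)^2=(\gamma^2/\lambda+o(1))\,2b(h+2+s)<\max\{1,2bs/\lambda'\}.$$
So a lucky participation has $1+K(s)>\gamma\psi(s)$ for all $s\le M$. By induction on $s$, its cell stays hot and receives every push until age $M$. By then it has received $\Omega(N^{3/4}L)$ pushes. As $\psi(T)=O(\sqrt{NL})$, it is still hot at time $T$.

It remains to bound the probability of being lucky. The first condition holds if $K(\lfloor\lambda'k^2/(2b)\rfloor)\ge k$ for all $k\ge1$, as one sees by taking $k=1+K(s)$. For $k\le k_0$, the joint probability of these inequalities has limit at least $p(\lambda')$. For large $k$, a Chernoff bound shows that the $k$-th fails with probability at most $e^{-\lambda'k^2/32}$, which is summable. The second condition holds with probability $1-o(1)$, since $bM\to\infty$.

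Letting $k_0\to\infty$, each participation is lucky with probability at least $p(\lambda')-o(1)$. Given well-separated participation times, these events are independent. For $\varepsilon=o(L)$ we conclude that
$$P(S)-e^\varepsilon Q(S)\ge1-e^{-E_0p(\lambda')}-o(1).\tag{7}$$

### D.2 Removing the dependence on the step number

Add a clock coordinate $\theta$, starting at $\theta_0$, and set
$$r_t(\theta,y)=\theta^2/4+\tfrac12\langle y,y-A_ty\rangle.$$
This function is convex and 2-smooth, and its gradient step is $(\theta,y)\mapsto(\theta/2,A_ty)$. Define
$$\Omega_t=\{(\theta,y):\ |\theta-2^{1-t}\theta_0|<R_0,\ \|y\|<R_0\}.$$
Choose $R_0$ so that, with or without the canary, every step $t\le T$ starts in $\Omega_t$ except with total probability $1/N$. This choice does not depend on $\theta_0$.

For large $\theta_0$, the sets $\Omega_t$ are disjoint. On their union $\Omega$, let $f=r_t$ and $g=\nabla r_t$ on $\Omega_t$. If $\theta_0$ is large enough, then for all $z,z'\in\Omega$,
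$$f(z')\ge f(z)+\langle g(z),z'-z\rangle+\tfrac14\|g(z)-g(z')\|^2.\tag{8}$$
Within one $\Omega_t$, this is the standard inequality for convex 2-smooth functions. Across two regions, the clock contributes a slack of $\frac3{16}(\theta-\theta')^2$, which dominates the $O(R_0^2)$ contribution of $y$.

Now define
$$\varphi(w)=\sup_{z\in\Omega}\Big\{f(z)+\tfrac14\|g(z)\|^2+\langle g(z),w-z\rangle\Big\},\qquad r(z)=\min_w\big\{\varphi(w)+\|z-w\|^2\big\}.$$
The function $\varphi$ is finite and convex. Its Moreau envelope $r$ is therefore convex and 2-smooth, so $z\mapsto z-\nabla r(z)$ is 1-Lipschitz.

For $z'\in\Omega$, put $w'=z'-g(z')/2$. By (8), the supremum defining $\varphi(w')$ is attained at $z=z'$. Hence $2(z'-w')=g(z')\in\partial\varphi(w')$. So $w'$ is the minimizer in $r(z')$, and $\nabla r(z')=g(z')$.

Use this single regularizer $r$. Let each poisoned loss equal its step-$t$ version on $\Omega_t$, and zero outside $\Omega$. The resulting instance is $m$-poisoned and reproduces the process of Section D.1 except with probability $1/N$. Since $e^\varepsilon/N\to0$, inequality (7) still holds. Letting $\lambda'\uparrow\lambda$ completes the proof. ∎
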